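# Quantum Best Arm Identification: A Short Proof of the Query Complexity Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In quantum best arm identification, each arm is a unitary that encodes a mean reward, and a learner must find the largest mean with error probability at most $\delta$. Wang, Chen, Guedes de Andrade, Allcock, Hajiesmaili, Lui, and Towsley stated a lower bound of order $\sum_k \Delta_k^{-1}\ln(1/\delta)$, where the $\Delta_k$ are the reward gaps. Their proof treats copies of the reward states. Later proofs for coherent, adaptive queries go through phase-testing lemmas or Remez-type inequalities. We give a one-page proof for such queries whose only analytic work is to factor a polynomial and evaluate $\int\ln(1+x^{-2})\,dx$. The bound carries the standard deviation of the best arm as a factor, and we show that this factor is necessary. In the setting of the original proof, a few further lines give the original inequality with a better constant.

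## 1 Introduction

A quantum computer can estimate a mean with quadratically fewer queries than classical sampling needs. Best arm identification (BAI) is a basic test of how much of this saving survives in sequential decision making. A learner faces $K\ge2$ arms with unknown Bernoulli means $\mu_k$ and must name the best one with probability at least $1-\delta$. In the model of Wan et al. (2023), it queries one arm at a time through a unitary

$$\textbf{(Weak quantum oracle)}\qquad \mathcal O_k:\ |0\rangle\mapsto|\psi_k\rangle:=\sqrt{1-\mu_k}\,|0\rangle+\sqrt{\mu_k}\,|1\rangle. \tag{1}$$

For an instance with $\mu_1>\mu_2\ge\dots\ge\mu_K$, put $\Delta_k:=\mu_1-\mu_k$ for $k\ge2$, $\Delta_1:=\Delta_2$, and

$$H:=\sum_{k=1}^K\frac1{\Delta_k},\qquad L:=\ln\frac1{4\delta},\qquad \sigma:=\sqrt{\mu_1(1-\mu_1)}.$$

The main theorem of Wang et al. (n.d., Theorem 1), which we call the source paper, states that when all means lie in $(0,1/2)$, the number of queries satisfies

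$$Q\ge HL/4. \tag{2}$$

This statement has more than one reading. Its proof gives the learner a fixed number of copies of each $|\psi_k\rangle$ and adds these numbers. The algorithms that it is meant to match call $\mathcal O_k$ and $\mathcal O_k^\dagger$ coherently and choose arms adaptively. We treat both readings, and also the intermediate one.

### 1.1 Contributions

In Section 3, we prove the lower bound for coherent, adaptive algorithms (Theorem 1). The whole proof consists of Lemmas 1 and 2 and a short deduction, and it quotes no result from quantum hypothesis testing or approximation theory. The idea is to rotate one arm and *integrate* the Kullback–Leibler (KL) divergence over all rotations. Each query to that arm contributes at most $2\pi$ to the integral. We then prove (2) itself in the setting of its original proof (Theorem 2).

In Section 4, we show that Theorem 1 is optimal up to an absolute constant on every instance covered by (2), for $\delta\le1/8$. In particular, (2) is false for coherent queries when $\mu_1$ is small, so no proof can remove our factor $\sigma$. Appendix A settles the intermediate reading. Neither Section 4 nor the appendix is used in Section 3.

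Table 1: The three readings of the lower bound

| Access | Cost | Bound proved here | Status of (2) |
|---|---|---|---|
| $\mathcal O_k$ and $\mathcal O_k^\dagger$ | expected total | $\sigma HL/(4\pi)$ (Theorem 1) | needs the factor $\sigma$ (Theorem 3) |
| copies | sum of per-arm budgets | $HL/2$ (Theorem 2) | true as printed |
| copies | expected total | $HL/80$ (Proposition 1) | needs a constant below $1/4$ (Proposition 2) |

### 1.2 Related Works

Classical BAI lower bounds compare two instances that differ in one arm (Mannor and Tsitsiklis 2004; Kaufmann, Cappé, and Garivier 2016). Two fixed unitaries, however, can be distinguished without error by finitely many queries (Acín 2001). As Liu, Li, and Lui (2026) explain, the factor $\ln(1/\delta)$ must therefore come from elsewhere, and they obtain it from an interval of alternatives.

The closest works are the following three. Liu, Li, and Lui (2026) prove regret lower bounds by truncating the learner at a query threshold, writing its acceptance probability as a trigonometric polynomial, and applying a Remez-type inequality. Hu, Chen, Chakraborty, and Chen (2026) also combine truncation with approximation theory. They charge the degree of each transcript to a single arm and obtain a per-arm cost proportional to a standard deviation divided by the gap. Hu, Hu, and Zhou (2026) obtain the adaptive BAI bound as the depth-one case of a bound for tree search, by reduction to a sequential phase-testing lemma. The polynomial method is due to Beals et al. (2001), and Mande and de Wolf (2026) used it for phase estimation with small error.

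We borrow the interval of alternatives and the polynomial form of transcript probabilities from this line of work. What we add is Lemma 2, which removes both the truncation and the Remez-type inequality. Taking logarithms turns a polynomial into a sum over its roots. Each root can then be handled alone, and the resulting bound is linear in the degree, so it can be averaged over transcripts. Estimates such as Lemma 1 are classical in the theory of the logarithmic integral (Koosis 1988).

## 2 Model

**Angles.** Write $\mu_k=\sin^2\theta_k$ with $\theta_k\in(0,\pi/2)$. Put $d_k:=\theta_1-\theta_k$ for $k\ge2$ and $d_1:=d_2$. For $k\ge2$,

$$\Delta_k=\sin d_k\,\sin(\theta_1+\theta_k)\ge\sin^2d_k. \tag{3}$$

Let $J:=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, and let $R(t):=(\cos t)I+(\sin t)J$ be the rotation by $t$. An oracle is any one-qubit unitary satisfying (1). Replacing $\mathcal O_k$ by $R(t)\mathcal O_k$ changes the angle of arm $k$ to $\theta_k+t$.

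**Quantum query model.** In each round, the algorithm performs an instance-independent quantum operation with countably many outcomes on its memory. Depending on the outcomes so far, it either stops and names an arm, or chooses $k$ and applies $\mathcal O_k$ or $\mathcal O_k^\dagger$ to a memory qubit. Let $N_k$ count the queries to arm $k$, and let $Q:=\sum_kN_k$. A *copy algorithm* only applies $\mathcal O_k$ to fresh qubits in state $|0\rangle$.

**Transcripts.** We may take the initial state to be pure and record the index of every Kraus operator, including those that the algorithm ignores. The record $h$ of a finished run is its transcript. It determines the output and the counts $N_k(h)$. Its probability is $P(h)=\|v_h\|^2$, where $v_h$ is the initial vector multiplied by the Kraus operators and oracle calls along $h$. Runs that never stop form one extra outcome.

**Best arm identification.** An algorithm is *$\delta$-correct* if, on every instance with means in $(0,1)$ and a unique best arm, it outputs that arm with probability at least $1-\delta$. We assume $\delta<1/4$, since otherwise $L\le0$ and the lower bounds are trivial.

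## 3 Lower Bound

We first bound an integral for a single polynomial (Lemma 1). Averaging it over transcripts gives Lemma 2, from which the BAI bound follows.

### 3.1 Preliminary Bounds

**Lemma 1** (Logarithmic integral)**.** *If $q$ is a monic polynomial of degree $2n$ and $r>0$, then*

$$\int_{-r}^{r}\ln\frac{(1+x^2)^n}{|q(x)|}\,dx\le2\pi n.$$

*Proof.* For every complex root $z$ of $q$,

$$\int_{-r}^r\ln|x-z|\,dx\ \ge\ \int_{-r}^r\ln|x-\operatorname{Re}z|\,dx\ \ge\ \int_{-r}^r\ln|x|\,dx.$$

The second step holds because, among intervals of length $2r$, the centered one minimizes the integral of an increasing function of $|x|$. So the worst case is $q(x)=x^{2n}$, and the integral is at most

$$n\int_{\mathbb R}\ln(1+x^{-2})\,dx=n\Big[x\ln(1+x^{-2})+2\arctan x\Big]_{-\infty}^{\infty}=2\pi n.\qquad\square$$

Fix an instance and an arm $k$. For $x=\cot t$ with $t\in(0,\pi)$, let $P_x$ be the law of the transcript when $\mathcal O_k$ is replaced by $R(t)\mathcal O_k$. This is defined for every real $x$, since the algorithm can be run on any unitaries. Expectations always refer to the original law $P$.

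**Lemma 2** (Integrated divergence)**.** *If the algorithm stops almost surely under $P$, then*

$$\int_{\mathbb R}\mathrm{KL}(P\,\|\,P_x)\,dx\le2\pi\,\mathbb E[N_k].$$

*Proof.* Fix $h$ with $P(h)>0$, and put $n=N_k(h)$. The new oracle and its inverse are

$$\frac{x\,\mathcal O_k+J\mathcal O_k}{\sqrt{1+x^2}}\qquad\text{and}\qquad\frac{x\,\mathcal O_k^\dagger-\mathcal O_k^\dagger J}{\sqrt{1+x^2}}.$$

The replacement therefore turns $v_h$ into $(1+x^2)^{-n/2}(x^nv_h+\text{lower powers of }x)$. Hence

$$\frac{P_x(h)}{P(h)}=\frac{q_h(x)}{(1+x^2)^n}$$

with $q_h$ monic of degree $2n$. By Lemma 1,

$$\int_{-r}^r\ln\frac{P(h)}{P_x(h)}\,dx\le2\pi N_k(h).$$

Multiply by $P(h)$ and sum over $h$. Tonelli's theorem lets us exchange the sum and the integral, because $P(h)\ln\frac{P(h)}{P_x(h)}\ge-P_x(h)$ and $\sum_hP_x(h)\le1$. Since $\mathrm{KL}\ge0$, we may then let $r\to\infty$. $\square$

### 3.2 Lower Bounds for Best Arm Identification

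**Theorem 1** (Coherent, adaptive queries)**.** *On every instance with $\mu_1>\mu_2\ge\dots\ge\mu_K$, every $\delta$-correct algorithm satisfies*

$$\mathbb E[Q]\ \ge\ \frac{\sigma}{\pi}\sum_{k=1}^K\frac1{4\Delta_k}\ln\frac1{4\delta}.$$

*Proof.* We may assume $\mathbb E[Q]<\infty$, so the algorithm stops almost surely. Fix $k\ge2$. The rotated arm $k$ is the best arm of a valid instance when $\theta_1<\theta_k+t<\pi/2$, that is, when $\tan\theta_k<x<\cot d_k$. By (3), this interval has length

$$\frac{\cos\theta_1}{\cos\theta_k\sin d_k}=\frac{\cos\theta_1}{\Delta_k}\cdot\frac{\sin(\theta_1+\theta_k)}{\cos\theta_k}\ge\frac{\cos\theta_1\sin\theta_1}{\Delta_k}=\frac\sigma{\Delta_k}.$$

Let $A$ be the event that the output is arm 1. For $x$ in the interval, apply Jensen's inequality, and then Cauchy–Schwarz on $A$ and on its complement:

$$e^{-\mathrm{KL}(P\|P_x)/2}\le\sum_h\sqrt{P(h)P_x(h)}\le\sqrt{P_x(A)}+\sqrt{P(A^c)}\le2\sqrt\delta. \tag{4}$$

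This is the usual Bretagnolle–Huber bound, $\mathrm{KL}(P\|P_x)\ge L$. Lemma 2 now gives

$$2\pi\,\mathbb E[N_k]\ge\sigma L/\Delta_k.$$

Sum over $k\ge2$, and note that $\sum_{k\ge2}1/\Delta_k\ge H/2$ because $\Delta_1=\Delta_2$. $\square$

*Remark* 1 (High-probability cost). The proof uses only $P(A)\ge1-\delta$ and $P_x(A)\le\delta$. Suppose that a $\delta$-correct algorithm answers correctly within $T$ queries with probability at least $1-\delta$ on the given instance. This is the form of the source paper's upper bound. Aborting after $T$ queries preserves both conditions, so $T$ obeys the same lower bound.

For copies with per-arm budgets, the overlap idea of the source paper suffices. Inequality (3) and Cauchy–Schwarz replace its Lemmas 1 and 2 and its Appendix B.1.

**Theorem 2** (The original inequality)**.** *Let all means lie in $(0,1/2)$. Suppose that a $\delta$-correct copy algorithm uses at most $n_k$ copies of each arm $k$ on this instance. Then $n_k\ge L/(2\Delta_k)$ for every $k$. In particular $\sum_kn_k\ge HL/2$, which implies (2).*

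*Proof.* Abort the algorithm if it would exceed a budget. The event that it outputs arm 1 is then described by an operator $0\le E\le I$ acting on $|\Psi\rangle=\bigotimes_j|\psi_j\rangle^{\otimes n_j}$, and $\langle\Psi|(I-E)|\Psi\rangle\le\delta$.

Form $|\Psi'\rangle$ by changing $\mu_k$ to $\mu_1$, or to $\mu_2$ if $k=1$. The new means are a limit of instances whose unique best arm is not arm 1, so $\langle\Psi'|E|\Psi'\rangle\le\delta$. By Cauchy–Schwarz,

$$|\langle\Psi|\Psi'\rangle|\le|\langle\Psi|E|\Psi'\rangle|+|\langle\Psi|(I-E)|\Psi'\rangle|\le2\sqrt\delta.$$

Using (3) and $\Delta_k<1/2$, we get $4\delta\ge\cos^{2n_k}d_k\ge(1-\Delta_k)^{n_k}\ge e^{-2n_k\Delta_k}$. $\square$

*Remark* 2 (Top $m$ arms). Let $E$ describe the output $\{1,\dots,m\}$. Change $\mu_k$ to $\mu_{m+1}$ if $k\le m$, and to $\mu_m$ otherwise, and let $\Delta_k^{\langle m\rangle}$ be the size of this change. The same lines give $\sum_kn_k\ge\sum_kL/(2\Delta_k^{\langle m\rangle})$, which is Theorem 2 of the source paper.

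## 4 Algorithm

To show that Theorem 1 has the right form, we fix a target instance and build an algorithm that is correct everywhere and cheap on the target. It checks the target angles by amplitude amplification (Brassard et al. 2002) at geometrically growing depths, as in phase estimation (Kitaev 1995). Let $Z:=\operatorname{diag}(1,-1)$.

**Algorithm 1: Verification of a target $(\theta_1,\dots,\theta_K)$**

1. For each arm $k$ and each $n\in\{1,3,9,\dots\}$ with $n\le3\pi/(2d_k)$, prepare and measure the following state $\lceil\log_2(2/\delta)\rceil$ times:
$$R(-n\theta_k)\,(\mathcal O_kZ\mathcal O_k^\dagger Z)^{(n-1)/2}\,\mathcal O_k|0\rangle.$$
2. If every outcome is 0, output arm 1.
3. Otherwise, run a classical $(\delta/2)$-correct algorithm on fresh samples.

**Theorem 3** (Matching upper bound)**.** *For every target with $\mu_1\le1/2$, Algorithm 1 is $\delta$-correct. On the target, it always makes at most $15\,\sigma H\lceil\log_2(2/\delta)\rceil$ queries.*

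*Proof.* If the true angles are $\theta'_k$, then $\mathcal O_kZ\mathcal O_k^\dagger Z=R(2\theta_k')$. Each preparation thus costs $n$ queries and gives outcome 1 with probability $\sin^2(n(\theta'_k-\theta_k))$.

**Correctness:** Suppose that the best arm is $j\ne1$. Then $(\theta_j'-\theta_j)+(\theta_1-\theta_1')>d_j\ge d_1$. Hence $\varepsilon:=|\theta'_k-\theta_k|$ lies in $(d_k/2,\pi/2)$ for some $k\in\{1,j\}$. The least power $n$ of 3 with $n\varepsilon\ge\pi/4$ satisfies $n\varepsilon<3\pi/4$. It is therefore used in Step 1, and gives outcome 1 with probability at least $1/2$. So Steps 2 and 3 each err with probability at most $\delta/2$.

**Query complexity:** On the target, every outcome is 0. The depths used for arm $k$ sum to at most $9\pi/(4d_k)$. By (3), $\Delta_k\le d_k\sin2\theta_1=2\sigma d_k$, so this sum is at most $15\sigma/\Delta_k$. $\square$

*Remark* 3 (The factor $\sigma$ is necessary). For $\delta\le1/8$, Theorems 1 and 3 agree up to an absolute constant. For $\mu_1\le10^{-5}$ and $\delta=1/16$, Algorithm 1 makes fewer than $0.24H$ queries, whereas (2) would require more than $0.34H$.

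## 5 Future Directions

We have not determined the best constants in Theorem 1 and Proposition 1. A quantum counterpart of the exact classical asymptotics of Garivier and Kaufmann (2016) would be of interest. It would also be useful to extend Lemma 2 to oracles that query several arms in superposition (Wang et al. 2025), where a transcript no longer assigns each query to one arm.

## References

Acín, A. 2001. Statistical distinguishability between unitary operations. *Physical Review Letters*, 87: 177901.

Beals, R.; Buhrman, H.; Cleve, R.; Mosca, M.; and de Wolf, R. 2001. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4): 778–797.

Brassard, G.; Høyer, P.; Mosca, M.; and Tapp, A. 2002. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305: 53–74.

Garivier, A.; and Kaufmann, E. 2016. Optimal best arm identification with fixed confidence. In *COLT*, 998–1027.

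Hu, J.; Chen, W.; Chakraborty, S.; and Chen, L. 2026. On regret bounds of quantum bandit algorithms. arXiv:2612.32696.

Hu, M.; Hu, J.-Q.; and Zhou, E. 2026. Quantum Monte Carlo tree search with fixed confidence. arXiv:2609.33132.

Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17: 1–42.

Kitaev, A. Yu. 1995. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.

Koosis, P. 1988. *The Logarithmic Integral I*. Cambridge University Press.

Liu, M.; Li, Z.; and Lui, J. C. S. 2026. Quantum multi-armed bandits and linear bandits: Lower bounds and algorithms. arXiv:2608.14319.

Mande, N. S.; and de Wolf, R. 2026. Tight bounds for quantum phase estimation and related problems. *Quantum*, 10: 2140. arXiv:2305.04908.

Mannor, S.; and Tsitsiklis, J. N. 2004. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5: 623–648.

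Wan, Z.; Zhang, Z.; Li, T.; Zhang, J.; and Sun, X. 2023. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. In *AAAI*.

Wang, X.; Chen, Y.-Z. J.; Guedes de Andrade, M.; Allcock, J.; Hajiesmaili, M.; Lui, J. C. S.; and Towsley, D. n.d. Quantum best arm identification: Query complexity lower bound and near-optimal algorithm.

Wang, X.; Chen, Y.-Z. J.; Guedes de Andrade, M.; Allcock, J.; Hajiesmaili, M.; Lui, J. C. S.; and Towsley, D. 2025. Quantum best arm identification with quantum oracles. In *AAAI*, volume 39, 21321–21329.

# Supplementary Material

## A Copy Algorithms with Expected Cost

For the expected cost of a copy algorithm, (2) holds with an absolute constant in place of $1/4$, and fails with $1/4$ itself.

### A.1 The Bound with an Absolute Constant

**Proposition 1.** *If all means lie in $(0,1/2)$, every $\delta$-correct copy algorithm has $\mathbb E[Q]\ge HL/80$.*

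*Proof.* Assume $\mathbb E[Q]<\infty$ and fix $k\ge2$. For $z\in\mathbb C$, let $P^z$ be the transcript law when arm $k$ supplies the unit vector $(I+zJ)|\psi_k\rangle/\sqrt{1+|z|^2}$. Then

$$P^z(h)=\|w_h(z)\|^2(1+|z|^2)^{-N_k(h)},$$

where $w_h$ is a vector polynomial with $w_h(0)=v_h$.

The Koebe function $\kappa(u)=u/(1+u)^2$ maps the unit disc conformally onto $\mathbb C\setminus[1/4,\infty)$. Hence $g:=\kappa^{-1}\circ(\tfrac89\kappa)$ maps the disc onto the disc slit along $[1/2,1)$. It fixes 0 and extends continuously to the circle. Since $\kappa(e^{i\phi})=1/(4\cos^2(\phi/2))$, we have $g(e^{i\phi})\in(1/2,1)$ whenever $0<|\sin(\phi/2)|<1/3$. These points make up more than a fifth of the circle.

Put $z(u)=2g(u)\tan d_k$. At those points, $z=\tan t$ with $d_k<t<2d_k$. Arm $k$ then has angle $\theta_k+t\in(\theta_1,\pi/2)$, and (4) gives $\mathrm{KL}(P\|P^z)\ge L$.

The function $\ln\|w_h(z(u))\|$ is subharmonic, so its value at 0 is at most its average over the circle. Summing over $h$ as in Lemma 2 gives

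$$\frac L5\le\frac1{2\pi}\int_{-\pi}^{\pi}\mathrm{KL}\big(P\,\|\,P^{z(e^{i\phi})}\big)\,d\phi\le\mathbb E[N_k]\ln(1+4\tan^2d_k)\le8\Delta_k\,\mathbb E[N_k].$$

The last step uses $d_k<\pi/4$ and (3). Now sum over $k\ge2$. $\square$

### A.2 The Constant 1/4 Fails

**Proposition 2.** *There are an instance with means in $(0,1/2)$, a value of $\delta$, and a $\delta$-correct copy algorithm for which $\mathbb E[Q]<HL/4$.*

*Proof.* **Step 1. An integral.** Let $\lambda(db)=\frac1{\pi b}\sqrt{\frac{4-b}{b-1}}\,db$ on $(1,4)$. The Stieltjes transform of the arcsine law gives

$$\mathrm{p.v.}\!\int\frac{b\,\lambda(db)}{b-x}=\operatorname{Re}\sqrt{\frac{4-x}{1-x}}-1\qquad(x\neq 1).$$

Taking $x=0$ shows that $\lambda$ is a probability measure. The function

$$D(x):=\int\big(x^2-2bx-2b^2\ln|1-x/b|\big)\,\lambda(db)$$

is locally absolutely continuous, with $D(0)=0$ and $D'(x)=2x\operatorname{Re}\sqrt{(4-x)/(1-x)}$. So for all $x\ge1$,

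$$D(x)\ge2\sqrt3\int_0^1\frac{y\,dy}{\sqrt{1-y}}=\frac8{\sqrt3}>4.6.$$

**Step 2. A measurement.** Let $d>0$. Given $R(t)|0\rangle$, draw $b\sim\lambda$, apply $R(-bd)$, and measure. The outcome is Bernoulli with mean $\sin^2(t-bd)$. Let $M_t$ be the joint law of $b$ and the outcome.

Suppose that $d\to0$ and $t/d\to x\in[1,\infty]$, with $t\le\pi/2$. For fixed $b\ne x$, the Bernoulli divergence between angles $0$ and $t$, divided by $d^2$, tends to the integrand of $D(x)$, or to $\infty$ if $x=\infty$. By Fatou's lemma and compactness of $[1,\infty]$, we can fix $d<1/2$ such that

$$\mathrm{KL}(M_0\|M_t)>c:=4.5\,d^2\qquad\text{for all }t\in[d,\pi/2].$$

**Step 3. A test.** The Donsker–Varadhan formula states that $\mathrm{KL}(M_0\|M_t)=\sup_f\big(\int f\,dM_0-\ln\int e^f\,dM_t\big)$, where $f$ ranges over measurable functions with finitely many values. For each $t\in[d,\pi/2]$, some such $f$ therefore has $\int f\,dM_0>c$ and $\int e^f\,dM_t<1$. The second condition is open in $t$, so finitely many functions cover the interval.

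Measure $n=\lceil c^{-1}\ln(2/\delta)\rceil$ copies, and accept if each of these functions has sample mean above $c$. At $t=0$, the acceptance probability tends to 1 as $\delta\to0$, by the law of large numbers. For $t\in[d,\pi/2]$, it is at most $e^{-cn}\le\delta/2$, by Markov's inequality.

**Step 4. The instance.** Choose $\eta>0$ small enough that $d+2\eta\le\arcsin d$. Set $\theta_1=d+2\eta$ and $\theta_k=\eta$ for $k\ge2$, so that $H\ge K/d^2$.

Apply the test to each arm $k\ge2$ after rotating its copies by $R(-\eta)$. Also test classically whether the angle of arm 1 exceeds $d+\eta$. By Hoeffding's inequality, $C\ln(2/\delta)$ samples suffice to make both a false acceptance and a rejection on our instance have probability at most $\delta/2$, with $C$ independent of $K$. If all tests accept, output arm 1. Otherwise run a classical $(\delta/2)$-correct algorithm whose expected cost on this instance is $O(\ln(1/\delta))$, such as that of Garivier and Kaufmann (2016).

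If arm 1 is not best, then either its angle is at most $d+\eta$, or another angle exceeds $d+\eta$. In both cases some test accepts with probability at most $\delta/2$, so the algorithm is $\delta$-correct. On our instance, the fallback runs with probability tending to 0. Thus, for large $K$,

$$\limsup_{\delta\to0}\frac{\mathbb E[Q]}L\le\frac{K-1}{4.5\,d^2}+C<\frac K{4d^2}\le\frac H4.\qquad\square$$
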